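\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\kl}{D_{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}

\title{Overspecified Mixture Discriminant Analysis with Any Number of Components:
Near-Minimax Classification from Every Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the classification error of Mixture Discriminant Analysis (MDA) when each class is a single Gaussian in $\R^d$ but is fitted by a mixture using the Expectation-Maximization (EM) algorithm. Earlier guarantees give excess risk $O(\sqrt{d/n})$ for two components with tied means and fixed weights. We treat MDA in its usual form, with any number of classes, $k$ free means per class, learned weights and a learned full covariance matrix. With high probability, and simultaneously for all starting points, $T$ steps of EM give excess risk $O(1/T+d/n)$, up to a factor polynomial in $k$ and $\log n$. The order $d/n$ is minimax optimal, and the exponent of $T$ cannot be improved uniformly in $k$. For the unbalanced two-component model of Bolatov et al.\ we obtain excess risk $O(d/n)$, with no logarithmic factor, after $O(\log(n/d))$ steps.
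\end{abstract}

\section{Introduction}

When the classes are Gaussian with a common covariance matrix, the natural classifier is linear discriminant analysis (LDA). For two balanced classes $\cN(\pm\mu,I)$ in $\R^d$ the Bayes risk is $\Phi(-\|\mu\|)$. If $\|\mu\|>0$ is fixed, LDA trained on $n$ examples exceeds this risk by an amount of order $d/n$, which is the minimax rate (see \citealp{li2017} and Appendix~\ref{app:minimax}).

Real classes often have several modes. For this reason \citet{hastie1996} proposed Mixture Discriminant Analysis (MDA). It fits a Gaussian mixture to each class, with one covariance matrix shared by all components, using the EM algorithm \citep{dempster1977}. The number of modes is rarely known, so the mixtures are often \emph{overspecified}. One then wants to know what the extra components cost when they were not needed. The likelihood is not concave, its Fisher information is singular at the truth, and EM may spend components on accidental features of the sample.

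\citet{bolatov2025} studied this question for the classes $\cN(\pm\mu,I)$. They fit two components per class, centered at $\pm\theta$ relative to the class mean, with fixed unequal weights and a learned spherical variance. For a small enough starting value of $\theta$, they obtain excess risk $O(\sqrt{d/n})$ after $O(\log(n/d))$ steps.\footnote{This is the rate in their introduction. The display in their Theorem~2 omits the term of order $\sqrt{d/n}$ that their proof incurs by estimating $\mu$.} This is the square root of the LDA rate, and so leaves open whether overspecification slows down learning.

We show that it does not, apart from logarithmic factors. The guarantee improves in three ways. First, the rate becomes $d/n$. Second, the model is the unrestricted one of Hastie and Tibshirani, with any number of classes and components and with all means, weights and covariances learned. Third, the starting point is arbitrary and may depend on the data, as it does under $k$-means initialization. The unrestricted model costs a polylogarithmic factor and a polynomial number of iterations, and we prove that polynomially slow convergence does occur. In the model of \citet{bolatov2025} neither cost arises.

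\paragraph{Notation.}
We write $\phi_S$ for the density of $\cN(0,S)$, $\phi=\phi_I$ in every dimension, and $\Phi$ for the standard normal distribution function. The letter $Z$ denotes a standard Gaussian vector, and $\E F$ abbreviates $\E F(Z)$ for a function $F$. For a measure $Q$ we write $Q[F]=\int F\,dQ$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,c_1,c_2$ denote positive universal constants that may differ between occurrences.

\section{Related Work}

\citet{balakrishnan2017} developed the method of analyzing population EM first and treating the sample as a perturbation. \citet{dwivedi2020a,dwivedi2020b} applied it to symmetric two-component mixtures fitted to a single Gaussian, where balanced weights make convergence slow. With known variance, global finite-sample results for symmetric mixtures are due to \citet{wuzhou2021} and \citet{weinberger2022}.

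For more components and known covariance, \citet{xu2024} proved that population gradient EM with fixed weights fits a single Gaussian at rate $O(T^{-1/2})$ in Kullback--Leibler (KL) divergence. \citet{zhou2025} treated well-separated true mixtures. \citet{assylbekov2025} obtained local exponential convergence for means tied to a simplex. \citet{balanov2026} proved global convergence of population EM with free weights on the line. These works estimate parameters or densities, not decision rules.

The only earlier risk bounds for EM-trained MDA that we know of are those of \citet{bolatov2025} and, for the balanced two-component model, \citet{legg2025}. Both have order $\sqrt{d/n}$. The former are derived from density estimation through Pinsker's inequality. That route loses a square root. With a full covariance matrix it also needs $n\gg d^2$, because the KL error is of order $d^2/n$ already for LDA.

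We use several known ideas. The identity in Lemma~\ref{lem:prop}(2) is of de Bruijn type; for known covariance it is the identity that \citet{xu2024} derive from Stein's lemma. Bounding a score by the Hellinger distance through higher derivatives goes back to \citet{jiang2009}, and the analogous bounds for log-likelihood ratios to \citet{wong1995}. Applying a Poincar\'e inequality to each mixture component separately is a standard device \citep{chafai2010}. \citet{kunstner2021} measure the progress of EM by a complete-data KL divergence, as we do. Our lower bound uses quadrature and test polynomials in the manner of \citet{wuyang2020}.

\section{Main results}

Let $Y\in\{1,\dots,L\}$, $L\ge2$, have probabilities $\omega_y>0$, and let $X$ given $Y=y$ be $\cN(\mu_y,\Sigma)$ in $\R^d$. The means are distinct and $\Sigma\succ0$; all these parameters are unknown. Put $\Err[h]=\Pr[h(X)\ne Y]$, and let $\cE(h)=\Err[h]-\inf_{h'}\Err[h']$ be the excess risk. MDA models class $y$ by
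\[
f_y(x)=\sum_{j=1}^k\pi_{yj}\,\phi_S(x-m_{yj}).
\]
Let $\alpha_y$ be the proportion of class $y$ in the training data and $P_y$ the distribution of its features. One EM step computes $w_{yj}(x)=\pi_{yj}\phi_S(x-m_{yj})/f_y(x)$ and sets
\begin{equation}\label{eq:em}
\pi'_{yj}=P_y[w_{yj}],\qquad
m'_{yj}=\frac{P_y[w_{yj}x]}{\pi'_{yj}},\qquad
S'=\sum_{y,j}\alpha_yP_y\big[w_{yj}(x-m'_{yj})(x-m'_{yj})^\top\big].
\end{equation}
A \emph{starting point} is any choice of means, positive weights and $S\succ0$. The classifier is $x\mapsto\arg\max_y\alpha_yf_y(x)$, with ties going to the smallest index. After $T$ steps we call it $h_T$ for population EM, where $\alpha_y=\omega_y$ and $P_y=\cN(\mu_y,\Sigma)$. We call it $\hat h_T$ when $\alpha_y$ and $P_y$ are the empirical quantities of $n$ independent copies of $(X,Y)$. Finally, let
\[
\Delta=\tfrac12\min_{y\ne y'}\|\Sigma^{-1/2}(\mu_y-\mu_{y'})\|,\qquad
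\kappa=\frac{k}{\min_y\omega_y}.
\]
For balanced classes $\cN(\pm\mu,I)$ these are $\Delta=\|\mu\|$ and $\kappa=2k$.

The population bound depends neither on the dimension nor on the starting point.

\begin{theorem}\label{thm:pop}
For every starting point and every $T\ge3$,
\[
\cE(h_T)\le\Big(1+\frac1\Delta\Big)\frac{(\kappa\log T)^{c}}{T}.
\]
\end{theorem}

Our main result is its finite-sample counterpart.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $n\ge c_1\kappa^2(d+\log(1/\delta))$. With probability at least $1-\delta$, simultaneously for all starting points and all $T\ge2$,
\[
\cE(\hat h_T)\le\Big(1+\frac1\Delta\Big)(\kappa\log n)^{c_2}
\left(\frac1T+\frac{d+\log(1/\delta)}{n}\right).
\]
\end{theorem}

Thus $n/d$ steps suffice, and the bound remains valid however long EM is run afterwards. For $d\ge2$, every learning rule has expected excess risk at least $c\,\phi(\Delta)\min\{\Delta,d/(n\Delta)\}$ on some pair $\cN(\pm\mu,I)$ with $\|\mu\|=\Delta$ (Appendix~\ref{app:minimax}). So for fixed $\kappa$ and $\Delta$, the statistical term is optimal up to a power of $\log n$. The next theorem shows that the exponent of $T$ in Theorem~\ref{thm:pop} is the best one valid for all $k$.

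\begin{theorem}\label{thm:lower}
Consider balanced classes $\cN(\pm\mu,I)$ with $d\ge2$, and let $k\ge2$. There is $c_{k,\Delta}>0$ such that for every $T\ge1$ some starting point gives
\[
\cE(h_T)\ge c_{k,\Delta}\,T^{-1-1/(2k-3)}.
\]
\end{theorem}

We now turn to the model of \citet{bolatov2025}. Here $Y=\pm1$ with equal probabilities and $X\mid Y\sim\cN(Y\mu,I)$. With $\hat\mu=\frac1n\sum_iY_iX_i$ and a fixed $p\in(0,1)\setminus\{1/2\}$, the two classes are modeled by
\[
(1-p)\,\cN(\pm\hat\mu-\theta,\sigma^2I)+p\,\cN(\pm\hat\mu+\theta,\sigma^2I).
\]
EM is run on the observed residuals $\tilde z_i=Y_iX_i-\hat\mu$. With $t_p(s)=\tanh(s+\frac12\log\frac p{1-p})$, its update is
\begin{equation}\label{eq:tied}
\theta'=\frac1n\sum_i t_p\Big(\frac{\theta^\top\tilde z_i}{\sigma^2}\Big)\tilde z_i,\qquad
\sigma'^2=\frac1{nd}\sum_i\|\tilde z_i\|^2-\frac{\|\theta'\|^2}d.
\end{equation}
Let $\tilde h_T$ be the resulting classifier after $T$ steps, and let $h_{\rm LDA}(x)=\operatorname{sgn}(\hat\mu^\top x)$.

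\begin{theorem}\label{thm:tied}
There are $C_p>0$ and $\rho\in(0,1)$, depending only on $p$, with the following property. If $n\ge C_p(d+\log(1/\delta))$, then with probability at least $1-\delta$, for all $\theta_0\in\R^d$, $\sigma_0^2>0$ and $T\ge1$,
\[
\big|\Err[\tilde h_T]-\Err[h_{\rm LDA}]\big|\le\rho^{T-1}
\qquad\text{and}\qquad
\cE(\tilde h_T)\le\frac{4(d+\log(1/\delta))}{n\|\mu\|}+\rho^{T-1}.
\]
\end{theorem}

After $O(\log(n/d))$ steps this is the minimax rate. In this setting every classifier has excess risk at most $1-2\Phi(-\|\mu\|)\le\|\mu\|$. Hence Theorem~\ref{thm:tied} also implies the earlier rate $\sqrt{d/n}$ uniformly in $\mu$.

The proof of Theorem~\ref{thm:main} has three steps. At each iteration the classifier depends on at most $3\kappa$ linear features, so only the projected mixtures need to be accurate. Next, the expected log-likelihood of a projected mixture grows along the Ornstein--Uhlenbeck flow at a rate equal to its Fisher divergence from the truth, and this forces EM to make progress. Finally, a trace inequality controls the error of the log-odds near the Bayes boundary, so that no square root is lost. Section~\ref{sec:hell} contains the first two steps. Section~\ref{sec:proofs} contains the third and proves the four theorems. Supporting proofs are in Appendix~\ref{app}.

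\section{Convergence in Hellinger distance}\label{sec:hell}

The updates \eqref{eq:em} are equivariant under invertible linear maps, so we assume $\Sigma=I$. Let $Q_y$ be the law of the residual $z=x-\mu_y$ under $P_y$, and regard $w_{yj}$ as a function of $z$. Put
\[
a_{yj}=m_{yj}-\mu_y,\qquad M=\sum_y\alpha_yQ_y[zz^\top],\qquad r=\min\{d,(k+2)L\}\le3\kappa.
\]
Fix $N\ge3$ and $\epsilon\ge1/N$. \emph{Throughout, $K$ stands for $\kappa^c$ and $\Lambda$ for $(\kappa\log N)^c$, with a universal exponent that may change between occurrences.} Since $\kappa\ge kL\ge2$, these symbols absorb universal constants and powers of $k$, $L$ and $r$.

\subsection{Population-Level Analysis}

At the population level $Q_y=\cN(0,I)$. We use only three properties of the training distribution, (R1)--(R3), so that the argument will also apply to a sample. The first two are:
\begin{itemize}
\item[(R1)] $\alpha_y\ge1/(2\kappa)$ for all $y$, and $\|M-I\|^2\le\min\{1/4,\Lambda\epsilon\}$.
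\item[(R2)] $Q_y\{z:|v^\top z-s|\le1/(4k)\}\le1/(2k)$ for all $y$, all unit vectors $v$ and all $s\in\R$.
\end{itemize}
Both hold for the population, where the slab in (R2) has mass at most $1/(4k)$.

\paragraph{Reduction to $r$ dimensions.}
By (R2), $Q_y$ gives mass at least $1/2$ to the points whose projection on $v$ is farther than $1/(4k)$ from each of $k$ given numbers. Hence \eqref{eq:em} gives $v^\top S'v\ge1/(32k^2)$. In particular EM is well defined. From \eqref{eq:em} and (R1), at every iteration $t\ge1$,
\begin{equation}\label{eq:apriori}
S+\sum_{y,j}\alpha_y\pi_{yj}a_{yj}a_{yj}^\top=M\preceq2I,\qquad S\succeq\frac{I}{32k^2}.
\end{equation}

Fix such an iteration. Choose a $d\times r$ matrix $U$ with orthonormal columns whose range contains all the vectors $S^{-1}a_{yj}$, $S^{-1}\mu_y$ and $\mu_y$. Define mixtures on $\R^r$ by
\[
V=U^\top SU,\qquad b_{yj}=U^\top a_{yj},\qquad g_y=\sum_j\pi_{yj}\phi_V(\cdot-b_{yj}).
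\]
If $a=SUv$, then both $\phi_S(z-a)/\phi_S(z)$ and $\phi_V(U^\top(z-a))/\phi_V(U^\top z)$ equal $\exp(v^\top U^\top z-v^\top Vv/2)$. With $\eta(z)=\phi_S(z)/\phi_V(U^\top z)$, this says that $\phi_S(z-a)=\phi_V(U^\top(z-a))\,\eta(z)$. Apply it to $a=a_{yj}$, apply it to $a=m_{yj}$, and average it over $a\sim\cN(0,M-S)$, which is supported on the span of the $a_{yj}$. We get, respectively,
\begin{equation}\label{eq:factor}
\begin{gathered}
f_y(\mu_y+z)=g_y(U^\top z)\,\eta(z),\qquad
f_y(x)=g_y(U^\top(x-\mu_y))\,\eta(x),\\
\phi_M(z)=\phi_{U^\top MU}(U^\top z)\,\eta(z).
\end{gathered}
\end{equation}
Moreover, $w_{yj}(z)$ is the $j$th responsibility of $g_y$ at $U^\top z$. By \eqref{eq:apriori} and (R1), each $g_y$ belongs to
\[
\cF=\Big\{\sum_{j=1}^k\pi_j\phi_V(\cdot-b_j):\ \frac{I}{32k^2}\preceq V\preceq2I,\ \ \sum_j\pi_j\|b_j\|^2\le4r\kappa\Big\}.
\]
Members of $\cF$ may have arbitrarily small weights and arbitrarily distant centers.

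\paragraph{Properties of the projected mixtures.}
To $g\in\cF$ we attach
\[
u=\log\frac g\phi,\qquad H^2=\int(\sqrt g-\sqrt\phi)^2,\qquad
w_j=\frac{\pi_j\phi_V(\cdot-b_j)}{g},\qquad
\psi=\frac{\dv(\nabla g+zg)}{g}.
\]
The function $\psi$ is the derivative of $\log g$ along the Ornstein--Uhlenbeck flow. Let $\cA u=\dv\nabla u-z^\top\nabla u$ and $\xi_j=V^{-1}(b_j-z)$. Using $\nabla g+zg=g\nabla u$ for the first equality, and differentiating each component for the second,
\begin{equation}\label{eq:psi}
\psi=\cA u+\|\nabla u\|^2=\sum_jw_jq_j,\qquad
q_j=\|\xi_j\|^2+z^\top\xi_j-\tr(V^{-1}-I).
\end{equation}

\begin{lemma}\label{lem:prop}
Every $g\in\cF$ has the following properties.
\begin{enumerate}
\item[(1)] $|u(z)|+\|\nabla u(z)\|^2+|\psi(z)|\le K(1+\|z\|^2)$.
\item[(2)] $\E\psi=\E\|\nabla u\|^2$.
\item[(3)] $H^2\le-\E u$, and each of $-\E u$, $\E u^2$, $\E\|\nabla u\|^2$, $\E\psi^2$ is at most $\Lambda(H^2+1/N)$.
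\item[(4)] $H^2\le2\E\|\nabla u\|^2+2\sum_j(\sqrt{\pi_j}-\sqrt{\E w_j})^2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:prop}. We can now state the third property. At the population level its left side is zero.
\begin{itemize}
\item[(R3)] For every $y$, every $d\times r$ matrix $U$ with orthonormal columns, every $g\in\cF$ whose centers lie in the convex hull of $U^\top\operatorname{supp}Q_y$, and every $F\in\{u,\psi,w_1,\dots,w_k\}$,
\[
\big|Q_y[F(U^\top z)]-\E F\big|\le\Lambda\big(\sqrt{\epsilon\,\E F^2}+\epsilon\big).
\]
\end{itemize}

\paragraph{Progress of one EM step.}
A subscript $y$ marks the objects attached to $g_y$. At iteration $t$ define
\[
\cH_t=\sum_y\alpha_yH_y^2\quad(t\ge1),\qquad
G_t=\sum_y\alpha_yQ_y\big[\log\phi_M(z)-\log f_y(\mu_y+z)\big]\quad(t\ge0).
\]
The matrix $U$ changes with $t$. However, $G_t$ does not involve $U$: it is the negative log-likelihood plus a constant.

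Suppose that $F_{yj}$ are quadratic polynomials with a common Hessian. Expanding $F_{yj}$ about $a'_{yj}$ and using \eqref{eq:em} gives
\begin{equation}\label{eq:moment}
\sum_{y,j}\alpha_yQ_y[w_{yj}F_{yj}]=\sum_{y,j}\alpha_y\pi'_{yj}\int F_{yj}(z)\,\phi_{S'}(z-a'_{yj})\,dz.
\end{equation}
Take $F_{yj}=\log\frac{\pi'_{yj}\phi_{S'}(z-a'_{yj})}{\pi_{yj}\phi_S(z-a_{yj})}$. Jensen's inequality gives $\log(f'_y/f_y)(\mu_y+z)\ge\sum_jw_{yj}F_{yj}$. So, for all $t\ge0$,
\begin{equation}\label{eq:ascent}
D_t:=G_t-G_{t+1}\ge\sum_y\alpha_y\kl[\pi'_y\,\|\,\pi_y]
+\sum_{y,j}\alpha_y\pi'_{yj}\kl\big[\cN(a'_{yj},S')\,\|\,\cN(a_{yj},S)\big]\ge0.
\end{equation}

\begin{lemma}\label{lem:step}
Under (R1) and (R2), for $t\ge1$,
\[
\sum_y\alpha_yQ_y[\psi_y(U^\top z)]\le K\big(\sqrt{D_t}+D_t\big).
\]
\end{lemma}

\begin{proof}
Project the next iterate with the current $U$. That is, put $b'_{yj}=U^\top a'_{yj}$, $V'=U^\top S'U$, $\zeta_{yj}=V^{-1/2}(b'_{yj}-b_{yj})$ and $B=V^{-1/2}V'V^{-1/2}$. Projection does not increase KL divergence, so \eqref{eq:ascent} implies
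\[
\sum_{y,j}\alpha_y\pi'_{yj}\|\zeta_{yj}\|^2+(\tr B-r-\log\det B)\le2D_t.
\]
Since $s-1-\log s\ge c\min\{|s-1|,|s-1|^2\}$ for $s>0$, we get $\|B-I\|\le c(\sqrt{D_t}+D_t)$. The quadratics $q_{yj}$ in \eqref{eq:psi} have a common Hessian. By \eqref{eq:moment}, the quantity to be bounded therefore equals
\[
\tr\big[(V^{-1}-I)(B-I)\big]
+\sum_{y,j}\alpha_y\pi'_{yj}\big(\zeta_{yj}^\top V^{-1}\zeta_{yj}-(b'_{yj})^\top V^{-1/2}\zeta_{yj}\big).
\]
By \eqref{eq:apriori} at iterations $t$ and $t+1$, we have $\|V^{-1}\|\le32k^2$ and $\sum_{y,j}\alpha_y\pi'_{yj}\|b'_{yj}\|^2\le2r$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\paragraph{Convergence in Hellinger distance.}

\begin{theorem}\label{thm:hell}
Under (R1)--(R3), $\cH_T\le\Lambda(1/T+\epsilon)$ for every starting point and every $T\ge2$.
\end{theorem}

\begin{proof}
Fix $t\ge1$. The centers are weighted averages of residuals, so (R3) applies to $g_y$. By Lemma~\ref{lem:prop}(3) and $1/N\le\epsilon$, for $F\in\{u_y,\psi_y\}$,
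\begin{equation}\label{eq:dev}
\big|Q_y[F(U^\top z)]-\E F\big|\le\Lambda(H_y\sqrt\epsilon+\epsilon)\le\tfrac14H_y^2+\Lambda\epsilon.
\end{equation}
By \eqref{eq:factor},
\[
G_t=-\sum_y\alpha_yQ_y[u_y(U^\top z)]+\tfrac12\big(\tr U^\top MU-r-\log\det U^\top MU\big).
\]
The last term lies between $0$ and $r\|M-I\|^2\le\Lambda\epsilon$. Thus \eqref{eq:dev} and Lemma~\ref{lem:prop}(3) give
\begin{equation}\label{eq:equiv}
\tfrac34\cH_t-\Lambda\epsilon\le G_t\le\Lambda(\cH_t+\epsilon).
\end{equation}

Next we bound $\cH_t$ in terms of $D_t$. Let $\bar\pi_{yj}=\E w_{yj}$. As $w_{yj}^2\le w_{yj}$, (R3) gives $|\pi'_{yj}-\bar\pi_{yj}|\le\Lambda(\sqrt{\epsilon\bar\pi_{yj}}+\epsilon)$. Use $(\sqrt a-\sqrt b)^2\le|a-b|$ when $\bar\pi_{yj}\le\epsilon$, and $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$ otherwise. In both cases $(\sqrt{\pi'_{yj}}-\sqrt{\bar\pi_{yj}})^2\le\Lambda\epsilon$. Squared Hellinger distance is at most KL divergence, so \eqref{eq:ascent} yields
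\[
\sum_{y,j}\alpha_y\big(\sqrt{\pi_{yj}}-\sqrt{\bar\pi_{yj}}\big)^2\le2D_t+\Lambda\epsilon.
\]
Now Lemma~\ref{lem:prop}(2) and (4), followed by \eqref{eq:dev} and Lemma~\ref{lem:step}, give
\[
\cH_t\le2\sum_y\alpha_y\E\psi_y+4D_t+\Lambda\epsilon
\le\tfrac12\cH_t+K\big(\sqrt{D_t}+D_t\big)+\Lambda\epsilon.
\]
Hence $\cH_t\le\Lambda(\sqrt{D_t}+\epsilon)$; when $D_t>1$ this holds because $\cH_t\le2$. By \eqref{eq:equiv} there is a fixed $\Lambda_0=(\kappa\log N)^c$ such that
\[
G_t\le\Lambda_0\big(\sqrt{G_t-G_{t+1}}+\epsilon\big)\qquad\text{for all }t\ge1.
\]

Suppose $G_T>2\Lambda_0\epsilon$. Since $G_t$ is nonincreasing, for $1\le t<T$ we then have $G_t\le2\Lambda_0\sqrt{G_t-G_{t+1}}$, and so
\[
\frac1{G_{t+1}}-\frac1{G_t}\ge\frac{G_t-G_{t+1}}{G_t^2}\ge\frac1{4\Lambda_0^2}.
\]
Therefore $G_T\le\max\{2\Lambda_0\epsilon,\,4\Lambda_0^2/(T-1)\}$ in all cases. The lower bound in \eqref{eq:equiv} finishes the proof.
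\end{proof}

\subsection{Finite-Sample Analysis}

We use two standard bounds. Let $Q$ be the empirical law of $n$ independent $\cN(0,I_d)$ vectors, and let $x\ge1$ with $d+x\le n$. Then, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:standard}
\|Q[zz^\top]-I\|\le c\sqrt{\frac{d+x}n},\qquad
\sup_A|Q(A)-\Pr[Z\in A]|\le c\sqrt{\frac{d+x}n},
\end{equation}
where $A$ ranges over intersections of at most four half-spaces. These are the sample covariance bound and the uniform law for a class of VC dimension $O(d)$; see \citet[Theorems 4.6.1 and 8.3.23]{vershynin2018}, the latter combined with the bounded differences inequality.

\begin{lemma}\label{lem:sample}
Let $N=n$ and $\epsilon=(d+\log(1/\delta))/n\le1/(c_1\kappa^2)$, with $c_1$ large enough. With probability at least $1-\delta$, properties (R1)--(R3) hold and $|\alpha_y/\omega_y-1|\le c\kappa\sqrt\epsilon\le1/2$ for all $y$.
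\end{lemma}

The proof is in Appendix~\ref{app:sample}. This event concerns the sample alone. On it, Theorem~\ref{thm:hell} applies to all EM trajectories at once.

\section{Proof of Main Results}\label{sec:proofs}

The following lemma replaces the passage through total variation distance. It is proved in Appendix~\ref{app:excess}.

\begin{lemma}\label{lem:excess}
Consider a classification problem on $\R^r$ with joint densities $J_y=\omega_y\phi(\cdot-\nu_y)$, where $\|\nu_y-\nu_{y'}\|\ge2\Delta$ for $y\ne y'$. Let $\tilde J_y=J_ye^{v_y}$ with $v_y$ continuously differentiable. For $N\ge3$, the classifier $h=\arg\max_y\tilde J_y$ satisfies
\[
\cE(h)\le\frac LN+cL\sum_y\left\{\int\Big(\sqrt{J_y}-\sqrt{\tilde J_y}\Big)^2
+\frac{\log N}{\Delta}\int\big(v_y^2+\|\nabla v_y\|^2\big)J_y\right\}.
\]
\end{lemma}

\subsection{Proof of Theorems~\ref{thm:pop} and~\ref{thm:main}}

\begin{proof}
For Theorem~\ref{thm:pop} take $N=T$ and $\epsilon=1/T$. For Theorem~\ref{thm:main} take $N$ and $\epsilon$ as in Lemma~\ref{lem:sample}, and work on its event. In both cases Theorem~\ref{thm:hell} and (R1) give $H_y^2\le\Lambda(1/T+\epsilon)$ for every $y$ at iteration $T$.

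Let $U$ belong to that iteration and put $\nu_y=U^\top\mu_y$. By \eqref{eq:factor}, the classifier maximizes $\alpha_yg_y(U^\top x-\nu_y)$. The range of $U$ contains every $\mu_y$. So the Bayes rule also depends only on $U^\top x$, and $\|\nu_y-\nu_{y'}\|=\|\mu_y-\mu_{y'}\|\ge2\Delta$. The excess risk is therefore exactly that of Lemma~\ref{lem:excess} with
\[
v_y=u_y(\cdot-\nu_y)+\log(\alpha_y/\omega_y).
\]
The first integral in that lemma is at most $2H_y^2+2(\sqrt{\alpha_y}-\sqrt{\omega_y})^2\le2H_y^2+K\epsilon$. The second is at most $2\E u_y^2+\E\|\nabla u_y\|^2+K\epsilon\le\Lambda(H_y^2+\epsilon)$, by Lemma~\ref{lem:prop}(3). Hence the excess risk is at most $(1+1/\Delta)\Lambda(1/T+\epsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Here $C$ denotes constants depending only on $k$ and $\Delta$. Let $\ell=k-1$ and rotate so that $\mu_1=-\mu_2=\Delta e_1$. Define $\tau>0$ by $T\tau^{4\ell-2}=\beta^2$, where $\beta>0$ is a small constant depending on $k$.

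\emph{The starting point.} Let $W_1$ and $W_2$ follow the Gauss--Hermite quadrature laws with $k$ and $\ell$ nodes. Both have the same moments as $\cN(0,1)$ up to order $2\ell-1$. Let $b_{yj}$ and $\pi_{yj}$ be the atoms and weights of $\tau W_y$, with one atom of class~2 split into two equal copies. Start from $m_{yj}=\mu_y+b_{yj}e_2$ and $S=I-\tau^2e_2e_2^\top$.

The responsibilities depend only on $x_2$. So EM keeps the offsets along $e_2$ and changes only the entry $V=S_{22}\le1$ of $S$. The two copies have equal responsibilities and remain equal. Let $g_y$ denote the fitted density of $x_2$ in class $y$.

Initially $g_y$ has characteristic function $e^{-s^2/2}\,e^{\tau^2s^2/2}\E e^{i\tau sW_y}$. By moment matching and Fourier inversion, its derivatives in $\tau$ of orders $1,\dots,2\ell-1$ vanish at $\tau=0$. For $\tau\le1/4$, the explicit form of the mixture gives $|\partial_\tau^{2\ell}g_y(z)|\le C\phi(z)e^{z^2/10}$ and $g_y(z)\ge\phi(z)e^{-z^2/10}/C$. By Taylor's theorem,
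\[
G_0=\tfrac12\sum_y\kl[\phi\,\|\,g_y]\le\tfrac12\sum_y\int\frac{(g_y-\phi)^2}{g_y}\le C\tau^{4\ell}.
\]

\emph{The iterates move little.} Since $G_t\ge0$ and $S\preceq I$, \eqref{eq:ascent} gives
\[
\sum_{t<T}\sum_{y,j}\Big[\big(\sqrt{\pi'_{yj}}-\sqrt{\pi_{yj}}\big)^2+\pi'_{yj}(b'_{yj}-b_{yj})^2\Big]\le C\tau^{4\ell}.
\]
By the Cauchy--Schwarz inequality, each $\sqrt{\pi_{yj}}$ moves by at most $C\sqrt T\tau^{2\ell}=C\beta\tau$ during the first $T$ steps. For small $\beta$ the weights thus stay above $1/C$. Then each center also moves by at most $C\beta\tau$. So at time $T$ all centers lie in $[-C\tau,C\tau]$, and those of class~1 are $\tau/C$ apart. Also $V\in[1/2,1]$ by \eqref{eq:apriori}.

\emph{The risk at time $T$.} Let $A(b)=\prod_{j\le\ell}(b-b_{2j})^2$, where the duplicated center is counted once. One of the $k$ separated centers of class~1 is at distance at least $\tau/C$ from all $\ell$ roots. Hence $\sum_j\pi_{1j}A(b_{1j})\ge\tau^{2\ell}/C$, while the same sum for class~2 is zero. The real polynomial $\tilde A(z)=\E A(z+i\sqrt VZ)$ has bounded coefficients and satisfies $\E\tilde A(b+\sqrt VZ)=A(b)$. Put $v=\log(g_1/g_2)$. We have $|g_1-g_2|\le\max(g_1,g_2)\min(1,|v|)$ and $g_y(z)\le C\phi(z)e^{C|z|}$. So, by the Cauchy--Schwarz inequality,
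\[
\frac{\tau^{4\ell}}C\le\Big(\int\tilde A\,(g_1-g_2)\Big)^2\le C\,\E\min(1,v^2).
\]
Given $x_2$, the classifier compares $x_1$ with the threshold $s=-v(x_2)/(2\Delta)$. Its conditional risk is $\frac12[\Phi(s-\Delta)+\Phi(-s-\Delta)]$, whose derivative in $s$ is $\phi(s)e^{-\Delta^2/2}\sinh(s\Delta)$. This risk therefore exceeds $\Phi(-\Delta)$ by at least $\min(1,s^2)/C$. Averaging over $x_2$ gives $\cE(h_T)\ge\tau^{4\ell}/C$. Finally, $4\ell/(4\ell-2)=1+1/(2k-3)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tied}}

\begin{proof}
Let $\epsilon=(d+\log(1/\delta))/n$. Appendix~\ref{app:tied} shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:collapse}
\|\hat\mu-\mu\|^2\le5\epsilon,\qquad\|\theta_T\|\le\rho^{T-1}\quad\text{for all starting points and all }T\ge1.
\end{equation}
Let $\Gamma(s)=\log(pe^s+(1-p)e^{-s})$, so that $|\Gamma'|=|t_p|\le1$. The fitted log-odds are
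\[
\frac{2\hat\mu^\top x}{\sigma_T^2}
+\Gamma\Big(\frac{\theta_T^\top(x-\hat\mu)}{\sigma_T^2}\Big)
-\Gamma\Big(\frac{\theta_T^\top(x+\hat\mu)}{\sigma_T^2}\Big),
\]
and the two values of $\Gamma$ differ by at most $2\|\theta_T\|\|\hat\mu\|/\sigma_T^2$. With $\hat v=\hat\mu/\|\hat\mu\|$, the rules $\tilde h_T$ and $h_{\rm LDA}$ thus agree outside the slab $|\hat v^\top x|\le\|\theta_T\|$. This slab has probability at most $\|\theta_T\|$, which proves the first claim. For the second,
\[
\cE(h_{\rm LDA})=\Phi(-\hat v^\top\mu)-\Phi(-\Delta)
\le\frac{\Delta-\hat v^\top\mu}{\sqrt{2\pi}}
=\frac{\Delta\|\hat v-\mu/\Delta\|^2}{2\sqrt{2\pi}}
\le\frac{2\|\hat\mu-\mu\|^2}{\sqrt{2\pi}\,\Delta}\le\frac{4\epsilon}\Delta.\qedhere
\]
\end{proof}

\section{Conclusion}

When the LDA model is correct, MDA trained by ordinary EM attains the LDA rate $d/n$ from every starting point, up to a factor polynomial in $k$ and $\log n$. In the unbalanced two-component model it attains the error of LDA itself, up to a geometrically small term.

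Some questions remain. We have not optimized the exponent $c_2$ in Theorem~\ref{thm:main}, and we do not know the exact dependence on $k$ and $\log n$. The bound also does not decay as $\Delta$ grows. Finally, like the earlier results on MDA, ours assume that each true class is a single Gaussian. Lemma~\ref{lem:prop}(2) depends on this assumption.

\begin{thebibliography}{99}\small

\bibitem[Assylbekov et al.(2025)]{assylbekov2025}
Z. Assylbekov, A. Legg, A. Pak. Learning overspecified Gaussian mixtures exponentially fast with the EM algorithm. \emph{ECML PKDD}, 2025. arXiv:2506.11850.

\bibitem[Balakrishnan et al.(2017)]{balakrishnan2017}
S. Balakrishnan, M. J. Wainwright, B. Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. \emph{Ann. Statist.} 45, 2017.

\bibitem[Balanov and Bendory(2026)]{balanov2026}
A. Balanov, T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.

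\bibitem[Bolatov et al.(2025)]{bolatov2025}
A. Bolatov, A. Legg, I. Melnykov, A. Nurlanuly, M. Tezekbayev, Z. Assylbekov. Overspecified mixture discriminant analysis: exponential convergence, statistical guarantees, and remote sensing applications. arXiv:2510.27056, 2025.

\bibitem[Chafa\"i and Malrieu(2010)]{chafai2010}
D. Chafa\"i, F. Malrieu. On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 46, 2010.

\bibitem[Dempster et al.(1977)]{dempster1977}
A. P. Dempster, N. M. Laird, D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B} 39, 1977.

\bibitem[Dwivedi et al.(2020a)]{dwivedi2020a}
R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan, B. Yu. Singularity, misspecification and the convergence rate of EM. \emph{Ann. Statist.} 48, 2020.

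\bibitem[Dwivedi et al.(2020b)]{dwivedi2020b}
R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan, B. Yu. Sharp analysis of expectation-maximization for weakly identifiable models. \emph{AISTATS}, 2020.

\bibitem[Hastie and Tibshirani(1996)]{hastie1996}
T. Hastie, R. Tibshirani. Discriminant analysis by Gaussian mixtures. \emph{J. R. Stat. Soc. B} 58, 1996.

\bibitem[Jiang and Zhang(2009)]{jiang2009}
W. Jiang, C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 2009.

\bibitem[Kunstner et al.(2021)]{kunstner2021}
F. Kunstner, R. Kumar, M. Schmidt. Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. \emph{AISTATS}, 2021.

\bibitem[Legg et al.(2025)]{legg2025}
A. Legg et al. Convergence of the EM algorithm in KL distance for overspecified Gaussian mixtures, 2025. Results quoted from \citet{bolatov2025}.

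\bibitem[Li et al.(2017)]{li2017}
T. Li, X. Yi, C. Caramanis, P. Ravikumar. Minimax Gaussian classification \& clustering. \emph{AISTATS}, 2017.

\bibitem[Vershynin(2018)]{vershynin2018}
R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Weinberger and Bresler(2022)]{weinberger2022}
N. Weinberger, G. Bresler. The EM algorithm is adaptively-optimal for unbalanced symmetric Gaussian mixtures. \emph{J. Mach. Learn. Res.} 23, 2022.

\bibitem[Wong and Shen(1995)]{wong1995}
W. H. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 1995.

\bibitem[Wu and Yang(2020)]{wuyang2020}
Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.

\bibitem[Wu and Zhou(2021)]{wuzhou2021}
Y. Wu, H. H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. \emph{Math. Stat. Learn.} 4, 2021.

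\bibitem[Xu et al.(2024)]{xu2024}
W. Xu, M. Fazel, S. S. Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. \emph{NeurIPS}, 2024.

\bibitem[Zhou et al.(2025)]{zhou2025}
M. Zhou, W. Xu, M. Fazel, S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. Preprint, 2025.

\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{app}

Let $R^2=8(r+\log N)$. For $Z\sim\cN(0,I_r)$ we have $\E e^{\|Z\|^2/4}=2^{r/2}$, and so $\Pr[\|Z\|>R]\le N^{-2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tail}
\E\big[(1+\|Z\|^2)^2\,\mathbf 1\{\|Z\|>R\}\big]\le K/N.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:prop}}\label{app:prop}

\emph{Part (1).} Put $\lambda_j=(z-b_j)^\top V^{-1}(z-b_j)$ and $\bar\lambda=\sum_j\pi_j\lambda_j\le K(1+\|z\|^2)$. By Jensen's inequality,
\[
\phi_V(0)e^{-\bar\lambda/2}\le g(z)\le\phi_V(0).
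\]
As $|\log\phi_V(0)|\le K$, the bound on $u$ follows. Also $\sum_jw_je^{\lambda_j/2}=\phi_V(0)/g(z)\le e^{\bar\lambda/2}$. So if $j$ is drawn with probabilities $w_j(z)$, then $\lambda_j>\bar\lambda+x$ with probability at most $e^{-x/2}$. Since $\|\xi_j\|^2\le32k^2\lambda_j$, for every integer $s\ge1$,
\begin{equation}\label{eq:post}
\Big(\sum_jw_j\|\xi_j\|^{2s}\Big)^{1/s}\le32k^2(\bar\lambda+2s)\le K(s+\|z\|^2),
\end{equation}
with $K$ independent of $s$. The case $s=1$, the formula $\nabla u=z+\sum_jw_j\xi_j$, and \eqref{eq:psi} give the other two bounds.

\emph{Part (2).} Gaussian integration by parts gives $\E\cA u=0$; part (1) justifies it. Now use \eqref{eq:psi}.

\emph{Part (3).} Note that $H^2=\E(e^{u/2}-1)^2$. Apply $|u|\le(2+|u|)\,|e^{u/2}-1|$ on $\{\|z\|\le R\}$, where $|u|\le\Lambda$, and apply part (1) and \eqref{eq:tail} on the complement. This gives
\begin{equation}\label{eq:u2}
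\E u^2\le\Lambda(H^2+1/N).
\end{equation}
Since $\E e^u=1$, we have $-\E u=H^2+2\E[e^{u/2}-1-u/2]$. For real $x$, $0\le e^x-1-x\le\frac12x^2+\frac12(e^x-1)^2$. Hence $H^2\le-\E u\le2H^2+\frac14\E u^2$.

It remains to treat $\nabla u$ and $\psi$. For $v\in\R^r$,
\[
\log g(z+v)-\log g(z)=-\tfrac12v^\top V^{-1}v+\log\sum_jw_j(z)e^{v^\top\xi_j(z)}.
\]
So for $s\ge3$ the tensor $\nabla^su(z)$ is the $s$th cumulant of $\xi_j$ under the weights $w_j(z)$. The moment--cumulant formula writes it as a sum over partitions of $\{1,\dots,s\}$. A partition with $i$ blocks contributes $\pm(i-1)!$ times a product of moment tensors. By H\"older's inequality, each product has Frobenius norm at most $\sum_jw_j\|\xi_j\|^s$. The absolute values of the coefficients sum to at most the number of ordered partitions, which is at most $s^s$. Using \eqref{eq:post} and $\E\|Z\|^{2s}\le(r+2s)^s$, we obtain
\[
\E\|\nabla^su\|_F^2\le s^{2s}\,\E\sum_jw_j\|\xi_j\|^{2s}\le(K_0s^3)^s,
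\]
where $K_0=\kappa^c$ does not depend on $s$.

All derivatives of $u$ have polynomial growth. Let $u=\sum_{\ell\ge0}u_{(\ell)}$ be its Hermite expansion, grouped by degree. Then $\E\|\nabla u\|^2=\sum_\ell\ell\,\E u_{(\ell)}^2$, and
\[
\E(\cA u)^2=\sum_\ell\ell^2\,\E u_{(\ell)}^2,\qquad
\E\|\nabla^su\|_F^2=\sum_\ell\ell(\ell-1)\cdots(\ell-s+1)\,\E u_{(\ell)}^2.
\]
Take $s=\lceil\log N\rceil+2$ and $\ell_0=2eK_0s^3$, so that $2s\le\ell_0\le\Lambda$. For $\ell>\ell_0$,
\[
\ell^2\le\ell_0^2(\ell/\ell_0)^s\le\ell_0^2(2/\ell_0)^s\,\ell(\ell-1)\cdots(\ell-s+1).
\]
Splitting the sum at $\ell_0$ and using \eqref{eq:u2},
\[
\E\|\nabla u\|^2\le\E(\cA u)^2\le\ell_0^2\big(\E u^2+e^{-s}\big)\le\Lambda(H^2+1/N).
\]
Finally, part (1) and \eqref{eq:tail} give $\E\|\nabla u\|^4\le\Lambda\E\|\nabla u\|^2+K/N$. The bound on $\E\psi^2$ now follows from \eqref{eq:psi}.

\emph{Part (4).} Let $F=e^{-u/2}=\sqrt{\phi/g}$. Write $\E_j$ for expectation under $\cN(b_j,V)$, and put $\beta_j=(\E_jF^2)^{1/2}$. Then
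\[
H^2=\sum_j\pi_j\E_j(F-1)^2,\qquad\pi_j\beta_j^2=\E w_j,\qquad
\sum_j\pi_j\E_j\|\nabla F\|^2=\tfrac14\E\|\nabla u\|^2.
\]
As $0\le\E_jF\le\beta_j$, we have $\E_j(F-\beta_j)^2=2\beta_j(\beta_j-\E_jF)\le2\Var_jF$. The Gaussian Poincar\'e inequality gives $\Var_jF\le\|V\|\,\E_j\|\nabla F\|^2\le2\E_j\|\nabla F\|^2$. Thus
\[
\E_j(F-1)^2\le8\E_j\|\nabla F\|^2+2(\beta_j-1)^2.
\]
Multiply by $\pi_j$ and sum over $j$.\qed

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

We allow failure probability $\delta/5$ for each of five events. Chernoff's bound gives, for all $y$,
\[
|\alpha_y/\omega_y-1|\le\sqrt{3\log(10L/\delta)/(n\omega_y)}\le c\kappa\sqrt\epsilon\le1/2.
\]
Condition on labels with this property. Then $n_y=n\alpha_y\ge n\omega_y/2$, and the residuals $z_i$ are independent $\cN(0,I_d)$ vectors. The first bound in \eqref{eq:standard} gives (R1), and with it $\|z_i\|^2\le n\|M\|\le2n$. The second bound, applied within each class, has error at most $c\sqrt{L\epsilon/\omega_y}\le c\kappa\sqrt\epsilon/k\le1/(4k)$. This gives (R2).

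For (R3) it thus suffices to consider $g\in\cF$ with all $\|b_j\|\le\sqrt{2n}$. Let $\chi(z)=\min\{1,(R+1-\|z\|)_+\}$ and write $F=F\chi+F(1-\chi)$.

\emph{The bounded part.} By Lemma~\ref{lem:prop}(1), $|F\chi|\le\Lambda$. Consider the convex set of $(z,\pi,b,V)$ on which $\|z\|\le R+1$, $\pi$ is a probability vector, $\|b_j\|\le\sqrt{2n}$ and $I/(32k^2)\preceq V\preceq2I$. On this set the functions $\pi_j\phi_V(z-b_j)$ and $\pi_j\phi_V(z-b_j)q_j(z)$, and their gradients in all variables, are bounded by $e^\Lambda$. Indeed, each is $\phi_V(z-b_j)\le e^K$ times a polynomial of bounded degree in $z,\pi_j,b_j,V^{-1}$. For $g\in\cF$ we also have $g(z)\ge e^{-\Lambda}$ when $\|z\|\le R+1$. Hence $u$, $\psi$ and $w_j$ are $e^\Lambda$-Lipschitz there, jointly in $z$ and the parameters of $g\in\cF$. Since $2n\le e^\Lambda$, the quantities
\[
(F\chi)(U^\top z_i),\qquad\E[F\chi],\qquad(\E[(F\chi)^2])^{1/2}
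\]
are $e^\Lambda$-Lipschitz in $(U,\pi,b,V)$ whenever $\|z_i\|^2\le2n$.

These parameters have at most $Kd$ coordinates, each bounded by $n$. So the parameter set contains a deterministic net of size at most $e^{\Lambda d}$ that approximates the three quantities to within $1/n$. For fixed $U$, the vectors $U^\top z_i$ are independent $\cN(0,I_r)$. Apply Bernstein's inequality and a union bound over the net, the classes and the $k+2$ choices of $F$. With $x=\Lambda d+\log(1/\delta)$, at every net point
\[
\big|Q_y[(F\chi)(U^\top z)]-\E[F\chi]\big|\le\sqrt{\frac{2x\,\E[(F\chi)^2]}{n_y}}+\frac{\Lambda x}{n_y}.
\]
Since $x/n_y\le\Lambda\epsilon$ and $1/n\le\epsilon$, the left side is at most $\Lambda(\sqrt{\epsilon\E F^2}+\epsilon)$ for all parameter values.

\emph{The tail.} Let $\beta(z)=(\|z\|^2-R^2/2)_+$. By Lemma~\ref{lem:prop}(1) and \eqref{eq:tail}, we have $|F|(1-\chi)\le K\beta$ and $\E[|F|(1-\chi)]\le K/n$. Moreover $\E e^{\beta/4}\le1+2^{r/2}e^{-R^2/8}\le1+1/n$. For fixed $U$, Markov's inequality gives
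\[
\Pr\Big[\sum_{i=1}^n\beta(U^\top z_i)>4(1+x)\Big]\le e^{-x}.
\]
The sum is $4n^2$-Lipschitz in $U$ when all $\|z_i\|^2\le2n$. A net of size $e^{\Lambda d}$ and $x=\Lambda d+\log(1/\delta)$ therefore give $Q_y[\beta(U^\top z)]\le\Lambda\epsilon$ for all $U$ and $y$. Adding the two parts proves (R3).\qed

\subsection{Proof of Lemma~\ref{lem:excess}}\label{app:excess}

We first prove a trace inequality. Let $v\in C^1(\R)$ and $a\ge0$. Then $v(a)^2\le2\int_{a-1}^a(v^2+v'^2)$, and $\phi(a)\le\sqrt e\,\phi(s)$ for $s\in[a-1,a]$. Hence $v(a)^2\phi(a)\le4\int(v^2+v'^2)\phi$. By reflection this also holds for $a<0$. Integrating over the remaining coordinates, we get for every affine hyperplane $\Pi$
\begin{equation}\label{eq:trace}
\int_\Pi v_y^2J_y\le4I_y,\qquad I_y:=\int_{\R^r}\big(v_y^2+\|\nabla v_y\|^2\big)J_y.
\end{equation}

Now $\cE(h)=\int(\max_yJ_y-J_h)\le\sum_{y\ne y'}\int_{E_{yy'}}(J_y-J_{y'})$, where $E_{yy'}=\{J_y>J_{y'},\ \tilde J_y\le\tilde J_{y'}\}$. Fix a pair and let $\ell=\log(J_y/J_{y'})$. This function is affine, with $\|\nabla\ell\|\ge2\Delta$. On $E_{yy'}$ we have $0<\ell\le v_{y'}-v_y$ and $J_y-J_{y'}\le\ell J_y$. We divide $E_{yy'}$ into three parts.

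The part where $\ell\le1/N$ contributes at most $\omega_y/N$.

Where $1/N<\ell\le1$, we have $J_y\le eJ_{y'}$, and so
\[
J_y-J_{y'}\le\frac{(v_{y'}-v_y)^2J_y}{\ell}\le\frac{2e\,(v_y^2J_y+v_{y'}^2J_{y'})}{\ell}.
\]
Integrate over the level hyperplanes of $\ell$ and use \eqref{eq:trace}. The contribution is at most
\[
\frac{8e(I_y+I_{y'})}{2\Delta}\int_{1/N}^1\frac{d\ell}\ell=\frac{4e\log N}{\Delta}(I_y+I_{y'}).
\]

Where $\ell>1$, we have $J_y\le(1-e^{-1/2})^{-2}(\sqrt{J_y}-\sqrt{J_{y'}})^2$. Because $\tilde J_y\le\tilde J_{y'}$,
\[
0<\sqrt{J_y}-\sqrt{J_{y'}}\le\Big|\sqrt{J_y}-\sqrt{\tilde J_y}\Big|+\Big|\sqrt{J_{y'}}-\sqrt{\tilde J_{y'}}\Big|.
\]
So this part is at most a constant times the sum of the two Hellinger integrals. Summing over the pairs proves the lemma.\qed

\subsection{Convergence of the iterates in the two-component model}\label{app:tied}

We prove \eqref{eq:collapse}, assuming that $\epsilon$ is small in terms of $p$.

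\emph{The population map.} The function $\gamma(s)=\E[t_p(sZ)Z]$ is increasing and $1$-Lipschitz, with $\gamma(0)=0$. Put $m(s)=\gamma(s/(1-s^2))$; this is the radial EM map of \citet{bolatov2025} for $d=1$. For $0<s\le0.9$, apply \eqref{eq:psi} and Lemma~\ref{lem:prop}(2) to the univariate mixture $g=p\,\phi_V(\cdot-s)+(1-p)\phi_V(\cdot+s)$ with $V=1-s^2$. As $\sum_jw_jb_j=s\,t_p(sz/V)$, we get
\[
\E(u')^2=\frac{1+s^2-2s\,m(s)}{V^2}+\frac{s\,m(s)-2}{V}+1=\frac{s(1+s^2)(s-m(s))}{V^2}.
\]
The left side is positive because $g$ has nonzero mean. So $m(s)<s$. Also $m(s)/s\to4p(1-p)<1$ as $s\to0$. By compactness, $m(s)\le\rho_0s$ on $[0,0.9]$ for some $\rho_0<1$ depending only on $p$.

\emph{The sample.} A $\chi^2_d$ variable exceeds $2d+3x$ with probability at most $e^{-x}$. So $\|\hat\mu-\mu\|^2\le5\epsilon$ with probability at least $1-\delta/2$. With the same probability, \eqref{eq:standard} holds for the vectors $Y_iX_i-\mu$ with right sides $c\sqrt\epsilon$. The class of sets there is translation invariant, and a shift by $\hat\mu-\mu$ changes Gaussian probabilities by at most $\|\hat\mu-\mu\|$. On both events, therefore, \eqref{eq:standard} holds with right sides $c\sqrt\epsilon$ for the empirical law $\tilde Q$ of the $\tilde z_i$.

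We claim that for every slab $A$ (including $\R^d$), every unit vector $v$ and $i\in\{1,2\}$,
\begin{equation}\label{eq:slab}
\big|\tilde Q[\mathbf 1_A|v^\top z|^i]-\E[\mathbf 1_A(Z)|v^\top Z|^i]\big|\le c\,\epsilon^{1/4}.
\end{equation}
Let $\tau=\epsilon^{-1/4}\ge1$. Writing $\min(|v^\top z|^i,\tau)$ as an integral of indicators shows that its contribution to the error is at most $c\tau\sqrt\epsilon$. The remainder is at most $(v^\top z)^2-\min((v^\top z)^2,\tau)$. This function has Gaussian mean at most $3/\tau$. By the preceding estimate and the covariance bound, its $\tilde Q$-mean is at most $3/\tau+c\tau\sqrt\epsilon$. This proves \eqref{eq:slab}.

Since $|t_p|\le1$, the case $i=1$ gives $\|\theta_t\|\le\sqrt{2/\pi}+c\epsilon^{1/4}\le0.9$ for all $t\ge1$. By \eqref{eq:tied}, also $\sigma_t^2\ge1-\|\theta_t\|^2-c\sqrt\epsilon$. Next, $t_p'$ is unimodal with values in $(0,1]$, so $t'_p(a^\top z)$ is an average of indicators of slabs. By the case $i=2$, the map
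\[
a\mapsto\tilde Q[t_p(a^\top z)z]-\E[t_p(a^\top Z)Z]
\]
has a symmetric Jacobian of norm at most $c\epsilon^{1/4}$. It vanishes at $a=0$ because the $\tilde z_i$ sum to zero. Moreover $\|\E[t_p(a^\top Z)Z]\|=\gamma(\|a\|)$. Taking $a=\theta_t/\sigma_t^2$, we obtain for $t\ge1$
\[
\|\theta_{t+1}\|\le\gamma\big(\|\theta_t\|/\sigma_t^2\big)+c\epsilon^{1/4}\|\theta_t\|/\sigma_t^2
\le m(\|\theta_t\|)+c\epsilon^{1/4}\|\theta_t\|\le\rho\|\theta_t\|,
\]
where $\rho=(1+\rho_0)/2$. This proves \eqref{eq:collapse}.\qed

\subsection{The minimax benchmark}\label{app:minimax}

This classical argument is included for completeness. Consider balanced classes $\cN(\pm\mu,I)$, and let $\mu$ be uniform on the sphere of radius $\Delta$. Given the sample and a test point $x$, the posterior probability of the label $y=\pm1$ is proportional to the spherical average of $\exp(\mu^\top(n\hat\mu+yx))$. This average increases with $\|n\hat\mu+yx\|$, so $h_{\rm LDA}$ minimizes the average risk. Its expected risk is constant on the sphere, and hence it is minimax.

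If $\beta$ is the angle between $\hat\mu$ and $\mu$, then
\[
\cE(h_{\rm LDA})=\Phi(-\Delta\cos\beta)-\Phi(-\Delta)\ge\tfrac12\phi(\Delta)\Delta\sin^2\beta.
\]
Here $\sin^2\beta$ has the law of $W/(W+(\sqrt n\Delta+Z)^2)$, with $W\sim\chi^2_{d-1}$ independent of $Z\sim\cN(0,1)$. For $d\ge2$, the event $\{W\ge cd,\ |Z|\le1\}$ has probability bounded below by a universal constant. The minimax expected excess risk is therefore at least $c\,\phi(\Delta)\min\{\Delta,d/(n\Delta)\}$.\qed

\end{document}
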